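# Least Squares at Statistical Precision in One, Two or Three FLOPs per Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative double sketching (IDS) solves an $N\times d$ least-squares problem to below its statistical error with about $8Nd$ floating point operations (FLOPs), the price of two gradients. We ask for the smallest possible constant, and find that it is below the price of one gradient. In the Gaussian linear model with isotropic covariates, the constant is exactly $1$ for a weak signal and exactly $2$ for a dense signal of moderate strength. Both lower bounds hold for all randomized arithmetic algorithms, even if $O(Nd)$ comparisons are free. For unrestricted parameters, $3Nd$ FLOPs suffice, and this is optimal in a class that contains the usual iterative sketching methods. For arbitrary data, $4Nd$ FLOPs suffice.

## 1. Introduction

Let $A\in\mathbb R^{N\times d}$ have rows $a_1,\dots,a_N$ and full column rank, let $y\in\mathbb R^N$, and put

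$$x^*:=\arg\min_x\|Ax-y\|^2. \tag{1}$$

In a linear model, $x^*$ itself has a prediction error of about $\sqrt{d/N}\,\|Ax^*-y\|$. An approximation $\hat x$ is therefore statistically as good as $x^*$ when

$$\|A(\hat x-x^*)\|=o_P\Big(\sqrt{d/N}\,\|Ax^*-y\|\Big). \tag{2}$$

We call an algorithm *accurate* if its output satisfies (2).

Wang, Ouyang & Xu (2022) reached this precision in linear time with the IDS iteration

$$x_{t+1}=x_t-\mu\tilde H^{-1}A^\top S_t^\top S_t(Ax_t-y). \tag{3}$$

Here $\tilde H$ is a sketched Hessian and the $S_t$ are nested sketches of growing size. They chose the sizes to minimize the error under a FLOP budget. With Gaussian sketches, their iterations achieve (2) within $(8+o(1))Nd$ FLOPs (their Theorem 3.3 and the discussion after it). Their practical sketches *fold* the data, that is, they replace random groups of rows by signed sums.

The order $Nd$ cannot be improved, so what remains is the constant: how many FLOPs per entry of $A$ does statistical precision require?

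Two difficulties arise. First, a single gradient $A^\top(Ax-y)$ already costs $4Nd$ FLOPs, while a random fold to $o(N)$ rows is too noisy for (2). Second, classical lower bounds on operation counts concern exact computation. An accurate algorithm may err, may branch on the data, and may ignore $o(Nd)$ entries altogether. This paper addresses both difficulties.

### 1.1. Our Contributions

We replace the random groups of the gradient sketch by groups chosen from the data. Columns are folded according to the coordinates of a pilot estimate, and rows according to their residuals. The resulting *double folding* algorithm gives the upper bounds in Table 1.

Our main contribution is the matching lower bounds. In particular, in the model with standard normal covariates, coefficients and noise (Model I of Wang et al., 2022), a statistically efficient estimator costs exactly $(2+o(1))Nd$ FLOPs. This is the price of one matrix-vector product.

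*Table 1. FLOPs per entry for precision (2), up to $o(1)$. The signal-to-noise ratio $\rho$ and linear algorithms are defined in Section 2. Earlier methods use at least 4.*

| Data | Upper bound | Lower bound | Lower bound applies to |
|---|---|---|---|
| Gaussian, $\rho\to0$ | 1 | 1 | all algorithms |
| Isotropic Gaussian, dense signal, $\rho=\Omega(1)$ and $\rho=o(d)$ | 2 | 2 | all algorithms |
| Gaussian, unrestricted parameters | 3 | 3 | linear algorithms |
| Arbitrary | 4 | 3 | linear algorithms |

### 1.2. Related Work

The iterative Hessian sketch (IHS) of Pilanci & Wainwright (2016) and preconditioned conjugate gradients (Lacotte & Pilanci, 2021) compute a full gradient in every step. IDS and its successor by Chen, Xie & Yang (2025) finish with full gradients. One-step estimators (van der Vaart, 1998), averaged stochastic gradient descent (Polyak & Juditsky, 1992) and streaming SVRG (Frostig et al., 2015) use at least one inner product and one scaled vector addition per row. All of these spend at least $(4-o(1))Nd$ FLOPs. Wang et al. (2023) average rows in data-dependent groups, but do not attain the error of $x^*$.

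The ingredients of our algorithm are known. Summing terms with a common coefficient before multiplying is the bucket method (Yao, 1976; see also Liberty & Zucker, 2009). Grouping rows by a response is the slicing of Li (1991). The final correction is a one-step estimator with IDS as its inner solver.

Winograd (1970) proved multiplication bounds for exact matrix-vector products by a dimension count. For exact linear maps with $n$ inputs and $o(n)$ outputs, bounds of the form $2n-o(n)$ follow from the transposition principle (Kaminski et al., 1988) or from counting nodes of fan-out at least two (Chashkin, 1994). We build on these counts. We also use conditioning on internal gates, as in Golovnev et al. (2021), and the rectangle property of communication protocols (Kushilevitz & Nisan, 1997). The new step is to make the counts survive approximation error, nonlinear real arithmetic and branching. We know of no earlier lower bound above $Nd$ for (2).

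## 2. Computational Framework

All limits are taken as $N\to\infty$ with

$$d^2=o(N),\qquad \log N=o(d). \tag{4}$$

The first condition makes the inversion of a $d\times d$ matrix negligible. In the *Gaussian linear model*, the rows $a_i\sim\mathcal N(0,\Sigma)$ are independent and

$$y=A\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N),\qquad \rho:=\|\Sigma^{1/2}\beta\|/\sigma,$$

with $\xi$ independent of $A$. In this model, (2) says that $\|A(\hat x-x^*)\|=o_P(\sigma\sqrt d)$.

An *algorithm* is, for each $N$, a probability distribution over finite computation trees (cf. Ben-Or, 1983). A step either applies one of $+,-,\times,/$ to two operands, which costs one FLOP, or branches on whether one operand is smaller than another. Operands are inputs, earlier results or arbitrary real constants, and we set $x/0:=0$. Each leaf names $d$ operands as its output.

Comparisons are free, but each path contains at most $KNd$ of them, where $K$ is an arbitrary constant. Some limit is needed, since a tree could otherwise locate the input in a fine grid and return a stored answer.

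An algorithm is *linear* if each path has a set of $o(Nd)$ values, called *coefficients*, such that one factor of every product and the denominator of every quotient is a coefficient or a constant. The coefficients may depend on the data in any way. IDS, IHS and preconditioned conjugate gradients are linear when they use $o(d)$ iterations and a fixed Hessian sketch with $o(N)$ rows. Their coefficients are the iterates, search directions, step sizes and residuals, the entries of the Hessian sketch, and the values arising in its inversion.

## 3. The Double Folding Algorithm

For $v\in\mathbb R^D$ and an integer $k\ge1$, let $Q_k(v)$ be obtained by rounding each coordinate toward zero to a multiple of $\|v\|_1/k^2$.

**Lemma 3.1.** *The vector $Q_k(v)$ takes at most $2k$ distinct nonzero values, and $\|v-Q_k(v)\|\le D\|v\|/k^2$.*

To compute $a^\top Q_k(v)$, first add up the coordinates of $a$ that share a coefficient. This takes at most $D$ additions and $2k$ multiplications. For $\sqrt D\ll k\ll D$, both the relative rounding error and the multiplications are negligible. Algorithm 1 applies this to both halves of the gradient.

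Let $A_m$ and $y_m$ denote the first $m$ rows of $A$ and $y$. Put $r=\lceil\sqrt N\rceil$, $m_t=2^tr$ and $G_t=A_{m_t}^\top A_{m_t}/m_t$. Only $G_0$ is formed explicitly.

> **Algorithm 1** Double folding
>
> **Input:** $A$, $y$, a mode $p\in\{1,2,3\}$, and $\epsilon\in(0,1)$
>
> 1. $x_0\leftarrow G_0^{-1}A_r^\top y_r/r$.
> 2. Set $\bar x\leftarrow 0$ if $p=1$, $\ \bar x\leftarrow Q_{\lceil\epsilon d\rceil}(x_0)$ if $p=2$, and $\bar x\leftarrow x_0$ if $p=3$.
> 3. $v\leftarrow y-A\bar x$, folding the columns if $p=2$.
> 4. $g\leftarrow A^\top Q_{\lceil N^{3/4}\rceil}(v)/N$, folding the rows.
> 5. Let $T$ be the largest integer with $m_T\le\epsilon N$, and set $z_0\leftarrow0$.
> 6. For $t=0,\dots,T$, set $z_{t+1}\leftarrow z_t+G_0^{-1}(g-G_tz_t)$.
>
> **Return** $\hat x=\bar x+z_{T+1}$

**Theorem 3.2.** *Consider the Gaussian linear model. Suppose $\epsilon\to0$ and $\epsilon^2\ge d/\sqrt N$. If $p=1$, suppose $\rho\le\epsilon$. If $p=2$, suppose $(1+\rho)\sqrt{\operatorname{cond}(\Sigma)}\le\epsilon^3d$. Then Algorithm 1 is linear and accurate, and it uses at most $(p+o(1))Nd$ FLOPs and $o(Nd)$ comparisons. For $p\le2$, all but $o(Nd)$ of its FLOPs are additions or subtractions.*

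A suitable $\epsilon$ exists for $p=1$ whenever $\rho\to0$. It exists for $p=2$ whenever $\operatorname{cond}(\Sigma)$ is bounded and $\rho=o(d)$, and it always exists for $p=3$.

For arbitrary data, the first rows need not resemble the others. Replacing them by a random fold costs one more addition per entry.

**Proposition 3.3.** *Suppose also that $N$ is a power of $2$ and $d^2\log^4N=o(N)$. There is a linear algorithm with $(4+o(1))Nd$ FLOPs that is accurate for every sequence of inputs $(A,y)$.*

## 4. Lower Bounds

We call a sequence of vectors $\beta$ *dense* if for every $\gamma>0$ there is $\kappa>0$ such that, for large $N$, all but $\gamma d$ coordinates satisfy $|\beta_j|\ge\kappa\|\beta\|/\sqrt d$.

**Theorem 4.1.** *Consider the Gaussian linear model with $\Sigma=I_d$ and $\log(1+\rho)=o(d)$. Take any accurate algorithm, which may even depend on $\beta$ and $\sigma$, and any $c>0$.*

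*(i) With probability tending to one, it uses more than $(1-c)Nd$ FLOPs.*

*(ii) If $\beta$ is dense and $\rho\ge\rho_0$ for a constant $\rho_0>0$, then with probability tending to one it uses more than $(2-c)Nd$ FLOPs.*

The idea behind (ii) is as follows. The derivative of $x^*$ with respect to $a_{ij}$ is close to $(\sigma\xi_ie_j-\beta_ja_i)/N$. When $\beta=0$, these vectors are parallel within each column, so entries can be merged without loss. When $\beta$ is dense, essentially no two of them are parallel. However, a program with fewer than $(2-c)Nd$ FLOPs must, for $\Omega(Nd)$ entries, either drop the entry or merge it with another one before using either twice. Each such loss adds order $\sigma^2/N$ to the squared prediction error, for a total of order $\sigma^2d$.

The bound also applies to estimators that make no attempt to approximate $x^*$.

**Corollary 4.2.** *Let $\Sigma=I_d$, $\sigma=1$ and $\beta\sim\mathcal N(0,I_d)$. The error $\|A(\hat x-\beta)\|^2\le(1+o_P(1))d$ can be achieved with $(2+o(1))Nd$ FLOPs. For every $c>0$, every algorithm that achieves it uses more than $(2-c)Nd$ FLOPs with probability tending to one.*

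When the noise is very small, multiplications become necessary as well.

**Theorem 4.3.** *Let $\Sigma=I_d$, and suppose one algorithm is accurate along every sequence $(\beta,\sigma)$. For every $c>0$, there is a sequence $(\beta,\sigma)$ along which the following holds with probability tending to one.*

*(i) If the algorithm is linear, it uses more than $(3-c)Nd$ FLOPs.*

*(ii) In any case, it uses more than $(\tfrac12-c)Nd$ multiplications and divisions.*

## 5. Discussion

We determined the number of FLOPs per entry needed for statistical precision in three regimes of the Gaussian linear model. Some questions remain open. The lower bound $3$ is proved only for linear algorithms, and its proof does not locate the value of $\rho$ at which the constant leaves $2$. For arbitrary data, a gap between $3$ and $4$ remains.

Our results count exact arithmetic operations asymptotically. They do not account for memory traffic, fused multiply-add instructions or rounding errors, and we report no numerical experiments.

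## A. Proofs of Theoretical Results

### A.1. Notations

Put $n=Nd$ and $\|x\|_\Sigma=\|\Sigma^{1/2}x\|$. The letter $C$ denotes absolute constants. For a random vector, $\operatorname{Var}$ is the trace of its covariance matrix.

A tree has at most $2^{Kn}$ leaves. We identify a leaf with the event $E$ that it is reached. The FLOPs on its path, which we call *gates*, form a straight-line program that can be evaluated on every input.

We use three standard facts.

**(F1)** If $W\in\mathbb R^{m\times q}$ is standard Gaussian and $m\ge q$, then its singular values lie within $\sqrt q+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Wainwright, 2019, Theorem 6.1).

**(F2)** A central or noncentral $\chi^2_q$ variable is at most $\theta q$ with probability at most $(e\theta)^{q/2}$.

**(F3)** Let $X_1,\dots,X_k$ be independent given a $\sigma$-field $\mathcal F$. Condition further on a function of one $X_l$ and of $\mathcal F$-measurable quantities. Then the $X_i$ remain independent, and only the law of $X_l$ changes.

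### A.2. Proofs of the Results in Section 3

*Proof of Lemma 3.1.* Suppose $Q_k(v)$ takes $q_+$ positive and $q_-$ negative values. Since $\|Q_k(v)\|_1\le\|v\|_1$, we have $(q_+^2+q_-^2)/2\le k^2$, so $q_++q_-\le2k$. The error is at most $\sqrt D\|v\|_1/k^2\le D\|v\|/k^2$. □

*Proof of Theorem 3.2.* Step 1 costs $O(rd^2)=o(n)$ FLOPs. By binary search, the roundings take $O(N)$ FLOPs and $O(N\log N)=o(n)$ comparisons. Step 3 costs $0$, $n+O(N\lceil\epsilon d\rceil)$ and $2n$ FLOPs in the three modes. Step 4 takes at most $n$ additions and $O(N^{3/4}d)$ other FLOPs. Step 6 costs $O(\epsilon n)$. This proves the operation counts. Linearity follows because all but $o(n)$ products and quotients have a coordinate of $\bar x$ as a factor.

Let $G=A^\top A/N$. By (F1) and a union bound, with probability tending to one,

$$\|\Sigma^{-1/2}G_t\Sigma^{-1/2}-I\|\le C\sqrt{d/m_t}\quad(0\le t\le T), \tag{5}$$

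and the same holds for $G$ with $N$ in place of $m_t$.

We claim that $\|\bar x-\beta\|_\Sigma=O_P(\epsilon\sigma)$. For $p=1$ this is assumed. For $p=3$ it follows from $\|x_0-\beta\|_\Sigma=O_P(\sigma\sqrt{d/r})$. For $p=2$, Lemma 3.1 gives in addition

$$\|\bar x-x_0\|_\Sigma\le\frac{\sqrt{\operatorname{cond}(\Sigma)}\,\|x_0\|_\Sigma}{\epsilon^2d}=O_P(\epsilon\sigma).$$

Put $z^*=G^{-1}g$. The vector $A(\bar x+z^*-x^*)$ is the projection of the rounding error of $v$ onto the range of $A$. By Lemma 3.1,

$$\|A(\bar x+z^*-x^*)\|\le\|v\|/\sqrt N. \tag{6}$$

The right side is $O_P(\sigma)$. Together with the claim, this gives $\|z^*\|_\Sigma=O_P(\epsilon\sigma)$. Next,

$$z_{t+1}-z^*=(I-G_0^{-1}G_t)(z_t-z^*)+G_0^{-1}(G-G_t)z^*.$$

The first term vanishes for $t=0$. By (5), for large $N$ its norm is at most $\frac12\|z_t-z^*\|_\Sigma$, and the second term has norm at most $C\sqrt{d/m_t}\|z^*\|_\Sigma$. Since $1/2<1/\sqrt2$, summation gives $\|z_{T+1}-z^*\|_\Sigma\le C\sqrt{d/m_T}\|z^*\|_\Sigma$. As $m_T>\epsilon N/2$,

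$$\|A(\hat x-x^*)\|=O_P\big(\sigma+\sigma\sqrt{\epsilon d}\big)=o_P(\sigma\sqrt d).\qquad\square$$

*Proof of Proposition 3.3.* Let $m\asymp N/\log^2N$ be a power of $2$. Let $S$ permute the rows at random, attach random signs, and sum them in $m$ equal groups. Computing $(SA,Sy)$ takes $n+O(N)$ additions and subtractions. Let $U$ be an orthonormal basis of the range of $A$, and put $v^*=y-Ax^*$. Lemma A.6 of Wang et al. (2022) gives

$$\mathrm E\|U^\top S^\top SU-I\|_F^2\le\frac{d(d+1)}m,\qquad \mathrm E\|U^\top S^\top Sv^*\|^2\le\frac dm\|v^*\|^2. \tag{7}$$

A subsampled randomized Hadamard transform with $O(d\log d)$ rows preserves squared norms on the range of $SA$ within $1\pm\frac13$, with probability at least $1-1/d$ (Boutsidis & Gittens, 2013, Lemma 4.1). With this Hessian sketch, each IHS step for a system with matrix $H=A^\top S^\top SA$ halves the error in the $H$-norm. The error can thus be reduced by a factor $N$ in $O(md\log N+d^3\log d)=o(n)$ FLOPs.

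The solution of the twice sketched problem has prediction error $O_P(\|v^*\|)$, because both sketches preserve $\|v^*\|^2$ in expectation. Starting from it, solve the problem $(SA,Sy)$ as above. By (7), the result $\bar x$ satisfies $\|A(\bar x-x^*)\|=O_P(\sqrt{d/m})\|v^*\|$.

Now run Steps 3 and 4 of Algorithm 1, at a cost of $(3+o(1))n$. Inequality (6) still holds, so $\|Az^*\|=O_P(\sqrt{d/m})\|v^*\|$. Solve $Hz=Ng$ as above, starting from zero, and return $\bar x+z$. By (7), $\|A(z-z^*)\|=O_P(d/\sqrt m)\|Az^*\|$. The total error is $O_P(N^{-1/2}+d^{3/2}/m)\|v^*\|$, which gives (2). □

### A.3. Proof of Theorem 4.1

From now on $\Sigma=I_d$ and $\alpha=\beta/\sigma$, so that $\|\alpha\|=\rho$. Since $x^*-\beta=\sigma(A^\top A)^{-1}A^\top\xi$, accuracy and (F1) imply

$$\hat g:=N(\hat x-\beta)/\sigma=A^\top\xi+o_P(\sqrt n). \tag{8}$$

Call $F(s,t)=h_1(s)\star h_2(t)$ *read-once* if each $h_i$ is a composition of maps $x\mapsto x\star b$ and $x\mapsto b\star x$. Here each $\star$ is any arithmetic operation, and the numbers $b$ are the *parameters* of $F$.

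The first lemma shows that a short program sees many entries only through such functions.

**Lemma A.1.** *Let $p\in\{1,2\}$ and $c\in(0,1)$. There is $\gamma=\gamma(c,K)>0$ such that the following holds for large $N$, with $k=\lceil\gamma n\rceil$. Every leaf with at most $(p-c)n$ gates has disjoint blocks $\omega_1,\dots,\omega_k$, each consisting of one or two entries of $A$, and messages $u=(u_1,\dots,u_k)$ with the properties below. Here $w$ denotes $y$ together with the remaining entries of $A$.*

*(a) For a single entry, $u_l=0$. For a pair, $u_l$ is a read-once function of $\omega_l$ whose parameters are functions of $(w,u_{<l})$.*

*(b) The output is a function of $(w,u)$. The outcome of each comparison is a function of $(w,u)$ and at most one block.*

*(c) Either every block lies within one row (type I), or every block is a pair from two different rows (type II). If $p=1$, the leaf has type I.*

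*For a linear algorithm, it suffices that the leaf has at most $3n$ gates, of which at most $(p-c)n$ are additions or subtractions. In this case $u_l$ is affine in $\omega_l$.*

*Proof.* Treat the entries of $y$ as constants. For a general algorithm, take the set of coefficients to be empty.

*The core.* The *height* of a gate is the length of the longest directed path starting from it. Put $L=\lceil15/c\rceil$. For some $h<L$, at most $cn/5$ gates have height $h$. Call gates of height at least $h$ *core gates*, and call core gates and entries of $A$ *nodes*. The operands of a core gate are nodes or constants. Every other gate is a function of at most $2^h$ nodes. Hence each comparison and each output coordinate depends on at most $2^L$ nodes.

The *degree* of a node is the number of times it is an operand of a core gate. Let $\mathcal S$ consist of the gates of height $h$ and the nodes that are coefficients. Then $|\mathcal S|\le cn/4$ for large $N$. Among the nodes outside $\mathcal S$, let $n_0$ have degree zero and $n_2$ have degree at least two. Those of degree zero are entries of $A$.

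Let $M$ be the number of core gates. Under either hypothesis, at most $(p-c)n$ of them have two operands that are nodes outside $\mathcal S$. Summing the degrees of these nodes gives $(n+M-|\mathcal S|)-n_0+n_2\le M+(p-c)n$, that is,

$$n_2-n_0\le(p-1-c)n+|\mathcal S|. \tag{9}$$

*The blocks.* Take the $n_0$ entries of degree zero as single blocks. If $p=1$, then (9) gives $n_0\ge3cn/4$, and we take no other blocks.

If $p=2$, join each node of degree one outside $\mathcal S$ to the core gate that uses it. Apart from the $n_0$ isolated entries, this produces at most $n_2+|\mathcal S|$ rooted trees. In each tree, move the entries toward the root. Whenever two unpaired entries meet at a gate, pair them, call the gate their *apex*, and move them no further. The routes of different pairs are vertex-disjoint, and at most one entry per tree stays unpaired. By (9), the number of pairs is at least

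$$\tfrac12(n-n_0-n_2-|\mathcal S|)\ge cn/4-n_0.$$

In both cases we have at least $cn/4$ blocks.

*Thinning.* The *private nodes* of a block are its entries and the gates on its routes strictly before the apex. Discard the at most $2^Ld$ blocks with a private node on which the output depends. Join two remaining blocks if some comparison depends on private nodes of both. This graph has at most $4^LKn$ edges. By Turán's theorem, it has an independent set of size $2\lceil\gamma n\rceil$ for some $\gamma(c,K)>0$. Keep $k$ of these blocks, all of the same type. List the single blocks first, then the pairs in the order in which their apexes are computed. Let $u_l$ be the value of the apex.

From now on, private nodes and apexes refer to kept blocks only. The only core gate that can use a private node is the next gate on its route. By induction along the program, every non-private node is a function of $w$ and of the apexes computed so far. By disjointness, the other operand of each private gate is not private. This proves (a), and the thinning gives (b).

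For a linear algorithm, no private node is a coefficient. Thus no core gate divides by a private node, and every apex is an addition or a subtraction. So $u_l$ is affine in $\omega_l$. □

An arbitrary real number could encode two entries. The next lemma shows that the value of a read-once function cannot, whatever its parameters.

**Lemma A.2.** *There is a function $\psi$ with $\psi(\delta)\to0$ as $\delta\to0$ such that, for $\omega\sim\mathcal N(0,I_2)$, every read-once $F$ and every Borel map $\phi:\mathbb R\to\mathbb R^2$,*

$$\Pr\{\|\omega-\phi(F(\omega))\|<\delta\}\le\psi(\delta).$$

*Proof.* Outside a finite set, each $h_i$ is constant or a Möbius map. We discard the finitely many exceptional or singular lines of $F$, which form a null set.

There is a nonzero vector field $V=(q_1(s),q_2(t))$, with $q_1,q_2$ polynomials of degree at most two, on whose orbits $F$ is constant. If $h_1$ or $h_2$ is constant, take $V=(1,0)$ or $(0,1)$. Otherwise take $V=(1/h_1',\mp1/h_2')$ for a sum or difference, and $V=(h_1/h_1',\mp h_2/h_2')$ for a product or quotient. The singular lines are invariant, so no other orbit crosses them. By scaling and symmetry, assume that the largest coefficient of $V$ has modulus one and belongs to $q_1$.

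Fix $\eta>0$. These fields form a compact family, so there are $M,\kappa,\theta_0>0$, depending only on $\eta$, with two properties:

- The set $\Omega=\{\|\omega\|\le M,\ |q_1(s)|\ge2\kappa\}$ has probability at least $1-\eta$.
- Up to time $\theta_0$, the flow from $\Omega$ stays in the disc of radius $M+1$, keeps $|q_1|\ge\kappa$, and has Jacobian at least $1/2$.

Let $S=\{\omega\in\Omega:\|\omega-\phi(F(\omega))\|<\delta\}$. Two points of $S$ on one orbit are less than $2\delta$ apart. In any time between $2\delta/\kappa$ and $\theta_0$, a point of $\Omega$ moves by at least $2\delta$. Hence the images of $S$ at the times $0,2\delta/\kappa,4\delta/\kappa,\dots$ up to $\theta_0$ are disjoint. Comparing areas gives

$$\operatorname{area}(S)\le\frac{4\pi(M+1)^2\delta}{\kappa\theta_0}.$$

The probability in the lemma is at most $\eta+\operatorname{area}(S)$, and $\eta$ is arbitrary. □

We say that $\mu=(\mu_1,\dots,\mu_k)$ *locates* the blocks if $\|\omega_l-\mu_l\|<\delta$ for at least $k/2$ indices $l$.

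**Lemma A.3.** *There is $\delta=\delta(\gamma,K)>0$ with the following property. Suppose that, given side information $w$, the blocks are independent and standard Gaussian, and that $u$ is as in Lemma A.1(a). Then the blocks are independent given $(w,u)$, and any function $\mu$ of $(w,u)$ locates them with probability at most $2^{-(K+2)n}$.*

*Proof.* By (F3), the blocks are independent given $(w,u)$, and $\omega_l$ has the same conditional law as given $(w,u_{\le l})$. Put

$$\pi_l=\sup_x\Pr\{\|\omega_l-x\|<\delta\mid w,u_{\le l}\}.$$

The supremum may be taken over rational $x$, so there are measurable near-maximizers. Lemma A.2 then gives $\mathrm E(\pi_l\mid w,u_{<l})\le\psi(\delta)$. This also holds for single entries if we take $\psi(\delta)\ge\delta$. Thus $\mathrm E\prod_{l\in I}\pi_l\le\psi(\delta)^{|I|}$ for every index set $I$. A union bound shows that $\mu$ locates the blocks with probability at most $2^k\psi(\delta)^{k/2}$. Choose $\delta$ small. □

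The last lemma turns uncertainty about the blocks into an error in the output.

**Lemma A.4.** *Let $\mathcal L$ be a class of leaves, and let $\lambda,\delta>0$ be constants. Suppose that for each fixed $\tau\in(0,\frac12)$ there are an event $\mathcal G$ with $\Pr(\mathcal G)\to1$ and random vectors $\Lambda,\hat\Lambda$ such that*

$$\mathrm E\|\Lambda\|^4\le Cn^2,\qquad\|\hat\Lambda-\Lambda\|\le R+o_P(\sqrt n),\qquad \mathrm ER^2\le C\tau^2n. \tag{10}$$

*Suppose that, for large $N$, each $E\in\mathcal L$ has a $\sigma$-field $\mathcal F$ and blocks $\omega_1,\dots,\omega_k$ with the following properties.*

*(a) On $E$, the vector $\hat\Lambda$ agrees with an $\mathcal F$-measurable vector.*

*(b) $\operatorname{Var}(\Lambda\mid\mathcal F,E)\ge\sum_l\lambda_l^2\operatorname{Var}(\omega_l\mid\mathcal F,E)$ for some $\mathcal F$-measurable $\lambda_l\ge0$. On $\mathcal G$, at most $k/4$ of the $\lambda_l$ are below $\lambda$.*

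*(c) For every $\mathcal F$-measurable $\mu$, the probability that $\mathcal G$ holds and $\mu$ locates the blocks is at most $2^{-(K+1)n}$.*

*Then the probability of reaching $\mathcal L$ tends to zero.*

*Proof.* Let $\tilde\Lambda$ be the projection of $\hat\Lambda$ onto the ball of radius $\sqrt n/\tau$. Then

$$\|\tilde\Lambda-\Lambda\|\le R+\min\{o_P(\sqrt n),\,2\sqrt n/\tau\}+\tau\|\Lambda\|^2/\sqrt n,$$

so $\mathrm E\|\tilde\Lambda-\Lambda\|^2\le(C\tau^2+o(1))n$.

Fix a tree and one of its leaves $E\in\mathcal L$, and put $\mu_l=\mathrm E(\omega_l\mid\mathcal F,E)$. By (a), (b) and (c),

$$\mathrm E\big[1_E\|\tilde\Lambda-\Lambda\|^2\big]\ge\mathrm E\Big[1_E\sum_l\lambda_l^2\|\omega_l-\mu_l\|^2\Big]\ge\frac{k\lambda^2\delta^2}4\Big(\Pr(E\cap\mathcal G)-2^{-(K+1)n}\Big).$$

Sum over these leaves and average over trees. This gives $\limsup\Pr(\mathcal L)\le C\tau^2/(\gamma\lambda^2\delta^2)$. Now let $\tau\to0$. □

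*Proof of Theorem 4.1.* By Lemma A.1, it suffices to show that leaves of type I, and under the assumptions of (ii) also leaves of type II, are reached with vanishing probability. We verify the conditions of Lemma A.4 for each type, with $\delta$ from Lemma A.3. Condition (a) will follow from Lemma A.1(b) in both cases.

*Type I.* Write $\xi=\sqrt{1-\tau^2}\,\zeta+\tau\xi'$ with independent standard Gaussian vectors $\zeta,\xi'$. Take

$$\Lambda=A^\top\zeta,\qquad\hat\Lambda=\hat g/\sqrt{1-\tau^2},$$

and let $\mathcal F$ be generated by $(\zeta,w,u)$. By (8), condition (10) holds with $R=2\tau\|A^\top\xi'\|$.

The rows of $A$ are independent given $(\zeta,y)$. Given the information revealed before it, each remaining entry of $w$, each message and each comparison involves only one row. By (F3), the rows are independent given $(\mathcal F,E)$. Hence the inequality in (b) is an equality with $\lambda_l=|\zeta_i|$, where $i$ is the row of block $l$.

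Put $\lambda=\gamma/4$ and $y'=y/\sigma-\sqrt{1-\tau^2}\,\zeta=A\alpha+\tau\xi'$. Let $\mathcal G$ be the event that $\|y'\|^2\le2N(\rho^2+\tau^2)$ and that at most $\gamma N/4$ rows have $|\zeta_i|<\lambda$. Then $\Pr(\mathcal G)\to1$. These rows contain at most $k/4$ blocks, which proves (b).

For (c), let $\Pr_0$ be the law under which $A$, $y'$ and $\zeta$ are independent with their original marginals. Under $\Pr_0$, the pair $(\zeta,y)$ is independent of $A$, so Lemma A.3 applies. On $\mathcal G$,

$$\frac{d\Pr}{d\Pr_0}\le\Big(1+\frac{\rho^2}{\tau^2}\Big)^{N/2}\exp\Big(\frac{\|y'\|^2}{2(\rho^2+\tau^2)}\Big)\le2^{o(n)},$$

because $\log(1+\rho)=o(d)$. This proves (c), and hence part (i) of the theorem.

*Type II.* Put $\nu=\tau/\sqrt{1+\rho^2}$. We have

$$\operatorname{Cov}(a_i\mid y_i)=I-\frac{\alpha\alpha^\top}{1+\rho^2}\succeq\nu^2I.$$

We can therefore write $A=B+\nu Z$, where $Z$ is standard Gaussian and independent of $(B,y)$, and the rows of $B$ are independent with $b_i\sim\mathcal N(0,(1-\nu^2)I)$. Put $\zeta=y/\sigma-B\alpha$. Then $\xi=\zeta-\nu Z\alpha$, so the entries of $\zeta$ are centered Gaussian with variance at most one. Expanding,

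$$A^\top\xi=B^\top\zeta-\nu^2N\alpha+\tau\Lambda-\nu^2(Z^\top Z-NI)\alpha,$$

where

$$\Lambda=\sum_{i,j}z_{ij}J_{ij},\qquad J_{ij}=\frac{\zeta_ie_j-\alpha_jb_i}{\sqrt{1+\rho^2}}.$$

Take $\hat\Lambda=(\hat g-B^\top\zeta+\nu^2N\alpha)/\tau$ and $R=\nu^2\|(Z^\top Z-NI)\alpha\|/\tau$. Then

$$\mathrm ER^2=\nu^4\rho^2N(d+1)/\tau^2\le\tau^2n.$$

Given $(B,y)$, the vector $\Lambda$ is centered Gaussian with variance at most $2d\|\zeta\|^2+2\|B\|_F^2$. Together with (8), this gives (10).

As blocks, use the pairs of entries of $Z$ at the positions given by Lemma A.1. Let $\mathcal F$ be generated by $(B,w,u)$. Since $a_{ij}=b_{ij}+\nu z_{ij}$, the messages are read-once functions of these blocks. Lemma A.3 gives (c). By Lemma A.1(b) and (F3), the blocks are independent given $(\mathcal F,E)$. So the inequality in (b) holds with $\lambda_l$ the least singular value of $(J_{ij},J_{i'j'})$, where $(i,j)$ and $(i',j')$ are the positions of block $l$.

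Let $\mathcal G$ be the event that, for all $i\ne i'$ and all $j,j'$, the matrix $(b_i,b_{i'})$ with coordinates $j,j'$ deleted has least singular value at least $\sqrt d/2$. By (F1) and (4), $\Pr(\mathcal G)\ge1-N^2d^2e^{-\Omega(d)}\to1$. Deleting the same coordinates from $J_{ij}$ and $J_{i'j'}$ shows that, on $\mathcal G$,

$$\lambda_l\ge\frac{\sqrt d\,\min(|\alpha_j|,|\alpha_{j'}|)}{2\sqrt{1+\rho^2}}.$$

As $\beta$ is dense, there is $\kappa>0$ such that $|\alpha_j|\ge\kappa\rho/\sqrt d$ outside at most $\gamma d/4$ columns. These columns meet at most $k/4$ blocks. Thus (b) holds with $\lambda=\kappa\rho_0/(2\sqrt{1+\rho_0^2})$, which proves part (ii). □

The argument for type II used no upper bound on $\rho$. We need this in Section A.5.

### A.4. Proof of Corollary 4.2

With probability tending to one, $\rho\le2\sqrt d$. Since $\|A(x^*-\beta)\|^2\sim\chi^2_d$, Theorem 3.2 with $p=2$ gives the upper bound.

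For the lower bound, the posterior law of $\beta$ is $\mathcal N(x^\circ,(A^\top A+I)^{-1})$, where $x^\circ=(A^\top A+I)^{-1}A^\top y$. With $D=\|A(\hat x-x^\circ)\|$, it follows that

$$\|A(\hat x-\beta)\|^2=D^2+O_P(1)D+(1+o_P(1))d.$$

The assumed error bound forces $D=o_P(\sqrt d)$. Also $\|A(x^*-x^\circ)\|=\|A(A^\top A+I)^{-1}x^*\|=O_P(\sqrt{d/N})$. Hence the algorithm is accurate under the joint law.

By Markov's inequality and the law of large numbers, there are sets $\mathcal B_N$ of prior probability tending to one with the following property. Along every sequence $\beta\in\mathcal B_N$, the algorithm is accurate, $\beta$ is dense, and $1\le\rho\le2\sqrt d$. Theorem 4.1(ii) applies along every such sequence, and therefore uniformly on $\mathcal B_N$. □

### A.5. Proof of Theorem 4.3

We bound additions and multiplications separately, on the same inputs.

**Lemma A.5.** *Let $\beta$ be dense and $\rho\ge\rho_0>0$, with no upper bound on $\rho$. For an accurate linear algorithm, the probability of reaching a leaf with at most $3n$ gates and at most $(2-c)n$ additions and subtractions tends to zero.*

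*Proof.* Lemma A.1 applies, and leaves of type II are treated as before. For type I, take $\zeta=\xi$, $\Lambda=A^\top\xi$, $\hat\Lambda=\hat g$ and $R=0$, and drop the condition on $y'$ from $\mathcal G$. Only condition (c) of Lemma A.4 needs a new proof.

Given $\xi$, the field $\mathcal F$ is generated by linear forms of $A$, each determined by the values of the earlier ones. These are the $N$ coordinates of $A\beta$, the entries in $w$, and the messages. Fix a set $I$ of $\lceil k/2\rceil$ blocks, and condition also on the other blocks. Each block in $I$ has at least one direction that its message does not see. Hence $(\omega_l)_{l\in I}$ is standard Gaussian on an affine subspace of dimension at least $|I|-N\ge k/4$.

By (F2), for small $\delta$, all blocks in $I$ are within $\delta$ of their $\mu_l$ with probability at most $(4e\delta^2)^{k/8}$. A union bound over $I$ gives (c) for a small $\delta=\delta(\gamma,K)$. □

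**Lemma A.6.** *Let $\beta$ be uniform on $[1,2]^d$, and take an algorithm that does not depend on $(\beta,\sigma)$. Let $\mathcal L$ consist of the leaves with at most $(1-c)n/2$ multiplications and divisions, or at most $(1-c)n$ if the algorithm is linear. There is $\eta=\eta(c,K)>0$ such that, for each fixed large $N$,*

$$\Pr(\mathcal L)\le24\Pr\{\|\hat g-A^\top\xi\|>\eta\sqrt n\}+2^{-n}+o(1)\quad\text{as }\sigma\to0.$$

*Proof.* Fix a tree and a leaf $E\in\mathcal L$. We find a large space of noise vectors that the leaf cannot see, and then resample the noise in that space.

*Invisible directions.* Each value on the path is a linear form in $A$ plus an affine function of $y$ and of the earlier products and quotients. The form depends only on the leaf. Let $\mathcal K\subset\mathbb R^{N\times d}$ be the common kernel of the forms of the outputs and of the operands of all products and quotients. In either case there are at most $(1-c)n+o(n)$ such nonzero forms, so $\dim\mathcal K\ge cn-o(n)$.

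Add $\Delta\in\mathcal K$ to $A$ and keep $y$ fixed. By induction, no product, quotient or output changes. The difference tested in comparison $q$ changes by a linear form $\ell_q(\Delta)$.

Put $\mathcal K_\beta=\{\Delta\in\mathcal K:\Delta\beta=0\}$. Let $\mathcal K'$ be the subspace of $\mathcal K$ annihilated by all those $\ell_q$ that vanish on $\mathcal K_\beta$. Whether $\ell_q$ vanishes on $\mathcal K_\beta$ is decided by the ranks of two matrices whose entries are polynomials in $\beta$. These ranks are constant almost everywhere, so $\mathcal K'$ is the same for almost all $\beta$. It contains $\mathcal K_\beta$, and hence $\dim\mathcal K'\ge\dim\mathcal K-N\ge cn/2$.

The space $W=\{\Delta\beta:\Delta\in\mathcal K'\}$ also has almost everywhere constant dimension. A matrix $\Delta$ is determined by its action on $d$ linearly independent vectors, so

$$d\cdot\dim W\ge\dim\mathcal K'\ge cn/2.$$

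Let $P$ be the orthogonal projection onto $W$. Given $\beta$, the variable $\|PA\|_F^2$ is $\chi^2$ with at least $cn/2$ degrees of freedom. By (F2), we can choose $\eta(c,K)$ such that

$$\Pr\{\|PA\|_F^2\le18\eta^2n\}\le2^{-(K+1)n}. \tag{11}$$

*Resampling.* Let $\zeta$ be an independent copy of $\xi$, and let $\Delta\in\mathcal K'$ be the solution of $\Delta\beta=P(\xi-\zeta)$ of least norm. Put

$$A'=A+\sigma\Delta,\qquad\xi'=\xi-P(\xi-\zeta).$$

Then $A'\beta+\sigma\xi'=y$, and $\xi'$ is standard Gaussian given $\beta$. The triple $(\beta,\Delta,\xi')$ is independent of $A$ and does not involve $\sigma$. Hence the law of $(\beta,A',\xi')$ tends in total variation to that of $(\beta,A,\xi)$ as $\sigma\to0$.

If $\ell_q$ vanishes on $\mathcal K_\beta$, then comparison $q$ has the same outcome on $(A,y)$ and $(A',y)$. Otherwise, choose a unit $\Delta_q\in\mathcal K_\beta$ with $\ell_q(\Delta_q)\ne0$. The standard Gaussian component of $A$ along $\Delta_q$ does not affect $y$, and it enters the tested difference linearly with slope $\ell_q(\Delta_q)$. Given $(\beta,\xi,\zeta)$, the two outcomes therefore differ with probability at most $\sigma|\ell_q(\Delta)/\ell_q(\Delta_q)|$. By dominated convergence, outside an event of probability $o(1)$, if $(A,y)$ reaches $E$ then so does $(A',y)$, with the same output.

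As $\sigma\to0$, the difference $A^\top\xi-A'^\top\xi'$ tends to $X=A^\top P(\xi-\zeta)$. Given $(\beta,A,\xi)$, the vector $X$ is Gaussian with $\mathrm E\|X\|^2\ge\|PA\|_F^2$ and $\mathrm E\|X\|^4\le3(\mathrm E\|X\|^2)^2$. By the Paley-Zygmund inequality, $\|X\|^2\ge\|PA\|_F^2/2$ with conditional probability at least $1/12$. Outside the event in (11), this gives $\|X\|\ge3\eta\sqrt n$. In that case, up to an event of probability $o(1)$, the common vector $\hat g$ is more than $\eta\sqrt n$ away from $A^\top\xi$ or from $A'^\top\xi'$. Therefore

$$\tfrac1{12}\big(\Pr(E)-2^{-(K+1)n}\big)\le2\Pr\big(E,\ \|\hat g-A^\top\xi\|>\eta\sqrt n\big)+o(1).$$

Summing over the finitely many leaves proves the lemma for one tree. Its $o(1)$ term can be capped at one, so dominated convergence extends the result to distributions over trees. □

*Proof of Theorem 4.3.* Accuracy along every sequence makes (8) uniform in $(\beta,\sigma)$. Apply Lemma A.6 with $c/2$ in place of $c$, and choose $\sigma_N\le1$ so small that its $o(1)$ term is at most $1/N$. Then $\Pr(\mathcal L)\to0$. By averaging, the same holds along some deterministic sequence $\beta_N\in[1,2]^d$. This proves (ii).

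If the algorithm is linear, then along this sequence it uses more than $(1-c/2)n$ multiplications and divisions with probability tending to one. The sequence $\beta_N$ is dense and has $\rho\ge1$. By Lemma A.5, with probability tending to one the algorithm also uses more than $3n$ FLOPs or more than $(2-c/2)n$ additions and subtractions. This proves (i). □
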